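# A short proof of a corrected rate theorem for conditional quantiles under the LTRC model with functional regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chemerik and Guessoum (2025) state a uniform almost sure rate for a kernel conditional quantile estimator based on i.i.d. left-truncated and right-censored (LTRC) data with a functional covariate. We derive this rate from Bernstein's inequality and a one-step recursion for the weights, without any asymptotic theory of product-limit estimators. Besides their stated assumptions, we need three conditions that their proof uses tacitly: bounded inverse-probability weights, a polynomial discretization of the kernel over the covariate set, and quantiles lying inside the interval where the conditional density is bounded below. Counterexamples show that the theorem is false if any one of the three is omitted.

**Key Words:** Bernstein's inequality, Conditional quantile, Functional covariate, LTRC model, Product-limit weights.

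**Mathematical Subject Classification:** 62G08, 62G20, 62N02.

## 1. Introduction

Conditional quantiles describe how the whole distribution of a response $Y$ changes with a covariate $X$, which may be a curve or any other element of a semi-metric space $(\Im,d)$. For $p\in(0,1)$, write

$$F(y|x)=\mathbb P(Y\le y\mid X=x),\qquad Q_p(x)=\inf\{y: F(y|x)\ge p\}.$$

For complete functional data, the double kernel estimator of $F(y|x)$ was studied by Ferraty et al. (2006). Ferraty et al. (2010) obtained rates uniform in $x$ under entropy conditions. For a truncated response and a finite-dimensional covariate, see Lemdani et al. (2009) and Ould Saïd et al. (2009). With a functional covariate, Horrigue and Ould Saïd (2011) treated censoring, and Helal and Ould Saïd (2016) treated truncation.

Chemerik and Guessoum (2025), cited below as CG, allow both mechanisms. Theirs is the only proof of the resulting rate that we know. It splits the error into six terms and bounds them through seven lemmas and a corollary. It also relies on the strong approximation of Zhou and Yip (1999) and on the law of the iterated logarithm.

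The proof given here has three short lemmas and rests on Bernstein's inequality. Its main step shows that, up to a common factor, the weight of the $k$-th largest uncensored observation is within $O(\sqrt{\log n/k})$ of its ideal value, once $k$ exceeds a multiple of $\log n$. Summed over the roughly $m$ observations in a ball, these errors give $O(\sqrt{m\log n})$, which is the size of the ordinary sampling error. No distribution function of the truncation, censoring or response variable has to be shown to converge.

The theorem of CG cannot be proved exactly as printed, because in that form it is false. We prove its full conclusion, for the same estimator, bandwidths and rate, after stating three conditions on which the original proof also depends. They require bounded ideal weights (B1), a polynomial discretization of the kernel (B2), and quantiles inside the interval where the density is bounded below (B3).

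Several ingredients are known. The recursion in Lemma 8.2 is a form of the equivalence between product-limit masses and inverse-probability weights; see Efron (1967), He and Yang (1998), Satten and Datta (2001) and Shen (2003). Empty risk sets, which that lemma must exclude, were studied by Strzalkowska-Kominiak and Stute (2010). Lemma 8.1 combines classical bracketing (van der Vaart and Wellner, 1996) with a square-root tail bound of the type due to Okamoto (1958). The bias bound and the passage to quantiles are standard, and are essentially those of CG. Our contribution is the comparison of weights by rank in Lemma 8.3, together with the counterexamples.

Sections 2 and 3 recall the model and the estimator. Section 4 states the assumptions and results, and Section 5 gives the counterexamples. The results are proved in Section 6 from the lemmas in the Appendix.

## 2. LTRC model and estimate

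The response $Y$, the truncation time $T$ and the censoring time $C$ are independent and nonnegative, with distribution functions (d.f.) $F$, $L$ and $G$. The d.f. $F$ is continuous. Put $Z=\min(Y,C)$, with d.f. $V$, and $\delta=\mathbf 1_{\{Y\le C\}}$. The endpoints of the support of $F$ are denoted by $a_F$ and $b_F$, and similarly for the other laws. As in CG, $a_L<a_V$, so that $L(a_V)>0$.

Let $\theta=\mathbb P(T\le Z)$. The observations $\xi_i=(X_i,Z_i,T_i,\delta_i)$, $i\ge1$, are i.i.d. with the law of $(X,Z,T,\delta)$ given $T\le Z$. We write $\mathbf P,\mathbf E$ for this sampling law and $\mathbb P,\mathbb E$ for the population law. For a single observation, $\mathbf P\le\mathbb P/\theta$.

Almost surely every $Z_i$ lies in $[a_V,b_F)$. On this interval define the ideal weight

$$w(t)=\frac{\theta}{L(t)\,\mathbb P(C\ge t)}\ \ge\theta .$$

Assumption B1 below makes $w$ bounded. By independence,

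$$w(t)\,\mathbf P(T\le t\le Z)=1-F(t). \tag{1}$$

The covariate enters the model through the relation

$$\mathbf E[\delta\,w(Z)\,g(X,Z)]=\mathbb E\,g(X,Y)\qquad\text{for bounded measurable } g. \tag{2}$$

Under B1, this is the integrated form of equation (6) in the model of CG. It holds whenever $(T,C)$ is independent of $(X,Y)$, as one sees by conditioning on $(X,Y)$.

For a sample of size $n$, let $R(t)=\#\{i\le n:T_i\le t\le Z_i\}$ be the number at risk. Let $e_T(t)$ count the $T_i$ equal to $t$, and let $e_C(t)$ count the censored $Z_i$ equal to $t$. The product-limit estimators of $L$ and $1-G$ are

$$L_n(y)=\prod_{t>y}\Big(1-\frac{e_T(t)}{R(t)}\Big),\qquad \overline G_n(y)=\prod_{t\le y}\Big(1-\frac{e_C(t)}{R(t)}\Big),$$

with $0/0=0$. Without ties, these are formulas (3) and (4) of CG. Tied values are pooled into one factor, as usual.

## 3. Conditional quantile and distribution estimation

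Given a kernel $K$, a d.f. $H$, and bandwidths $h_K,h_H$ depending on $n$, put

$$K_x(u)=K\Big(\frac{d(x,u)}{h_K}\Big),\qquad H_y(z)=H\Big(\frac{y-z}{h_H}\Big),\qquad W_i=\frac{\delta_i}{L_n(Z_i)\overline G_n(Z_i)},$$

where $W_i=0$ if the denominator vanishes. We also set $H_\infty=1$. The estimators of CG are

$$F_n(y|x)=\frac{\sum_{i=1}^n W_iK_x(X_i)H_y(Z_i)}{\sum_{i=1}^n W_iK_x(X_i)},\qquad Q_{p,n}(x)=\inf\{y:F_n(y|x)\ge p\}.$$

**Remark 3.1.** *Multiplying all the $W_i$ by one positive number changes neither estimator. We may therefore normalize the weights freely, and $\theta$ need not be estimated.*

## 4. Assumptions

Fix a compact set $\Omega\subset\Im$, a number $b<b_V$ and $p\in(0,1)$. Let $B(x,h)$ denote the closed ball. The letters $c,c_1,c_2,\tau,\beta,\beta_1,\beta_2,\gamma$ stand for positive constants, and $c$ may vary from line to line.

**A1.** For a positive function $\phi$, all $x\in\Omega$ and all $h>0$, we have $c_1\phi(h)\le\mathbb P(X\in B(x,h))\le c_2\phi(h)$.

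**A2.** $K$ is nonnegative, Lipschitz on $[0,1]$ and zero elsewhere, and $\mathbb EK_x(X)\ge c\,\phi(h_K)$ for $x\in\Omega$.

**A3.** (i) Each point of $\Omega$ has a neighborhood such that, for $x_1,x_2$ in it and all real $y_1,y_2$,
$$|F(y_1|x_1)-F(y_2|x_2)|\le c\,\big(d(x_1,x_2)^{\beta_1}+|y_1-y_2|^{\beta_2}\big).$$
(ii) The conditional density satisfies $f(y|x)>\tau$ for $x\in\Omega$ and $y\in[a_V,b]$.

**A4.** $\int|s|^{\beta_2}\,dH(s)<\infty$.

**A5.** $h_K\to0$, $h_H\to0$ and $n^\beta h_K\to\infty$. Moreover, $m:=n\phi(h_K)$ satisfies $m/\log n\to\infty$.

The following three conditions are not listed in CG.

**B1.** $\mathbb P(C\ge b_F)>0$. (The value $C=\infty$ is allowed.)

**B2.** As $r\to0$, the set $\Omega$ can be covered by $O(r^{-\gamma})$ balls of radius $r$ centered in $\Omega$. In addition, one of the following holds:

- (a) $|K_x-K_{x'}|\le c\,d(x,x')/h_K$ for $x,x'\in\Omega$;
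- (b) $\sup_{x\in\Omega}\mathbb P\big(|d(x,X)-h_K|\le n^{-\gamma}\big)=O(1/n)$.

**B3.** $\sup_{x\in\Omega}Q_p(x)<b$.

### Comments on the Assumptions

Assumptions A1–A5 follow from those with the same names in CG. In particular, their kernel is bounded below on $[0,1]$, which together with A1 gives the lower bound in A2.

Conditions B1–B3 correspond to the following steps of their proof.

- Their Lemma 9.3 cancels $1-G(t)$ for $F$-almost every $t$, and their Lemma 9.2 bounds the ideal weights by a constant. Together these steps amount to B1.
- Their Lemma 9.2 uses the covering bound with $\gamma=1$, and their inequality (21) is B2(a).
- Their inequalities (14) and (15) place the true and estimated quantiles in $[a_V,b]$. Condition B3 secures this.

Condition B2(a) holds if $K(1)=0$. The alternative B2(b) admits kernels that jump at $1$. It holds with $\gamma\ge1$ if the variables $d(x,X)$ have uniformly bounded densities.

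**Proposition 4.1.** *Under A1–A5, B1 and B2,*
$$\sup_{x\in\Omega}\ \sup_{y\in\mathbb R}|F_n(y|x)-F(y|x)|=O\big(h_K^{\beta_1}+h_H^{\beta_2}\big)+O\Bigg(\sqrt{\frac{\log n}{n\phi(h_K)}}\Bigg)\quad a.s.$$

**Theorem 4.1.** *Under A1–A5 and B1–B3,*
$$\sup_{x\in\Omega}|Q_{p,n}(x)-Q_p(x)|=O\big(h_K^{\beta_1}+h_H^{\beta_2}\big)+O\Bigg(\sqrt{\frac{\log n}{n\phi(h_K)}}\Bigg)\quad a.s.$$

**Remark 4.1.** *Proposition 4.1 covers all real $y$, whereas CG take $y\in[a_V,b]$. We do not use their conditions that $b_L\le b_V$, that $H$ be Lipschitz, or that $h_H$ have a polynomial lower bound.*

**Remark 4.2.** *Lemmas 9.1 and 9.2 of CG treat every uncensored $Z_i$ as lying in $[a_V,b]$. This cannot be assumed: under B1, a positive fraction of them exceed $b$, and these enter the denominator of $F_n(y|x)$. Our proof covers the whole sample.*

## 5. Counterexamples

This section shows that none of B1–B3 can be omitted. It is not needed for the proofs.

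In all three examples, $Y$ has support $[1,3]$ and $T$ is uniform on $[0,1]$, so nothing is truncated and $L_n(Z_i)=1$. The pair $(T,C)$ is independent of $(X,Y)$. We take $K(u)=2+u$ on $[0,1]$, the uniform d.f. $H$ on $[-1,1]$, and
$$h_K=h_H=h=2^{-k},\qquad k=k(n)=\lfloor\log_2\log n\rfloor .$$
The assumptions printed in CG hold with $\beta_1=\beta_2=1$, their conditions on $K$ and $f$ being read on the respective supports. The asserted rate is $O(h)$. Each example violates exactly one of B1–B3.

**Example 5.1 (without B1).** Let $X$ be uniform on $[0,1/2]$, and let $Y$ be uniform and independent of $X$. Take $\Omega=\{0\}$, $p=1/4$ and $b=7/4$, so that $Q_p(0)=3/2$.

Put $v_j=3-1/j$, and suppose first that the support of $C$ is $\{v_1,\dots,v_j\}$. The finitely many factors of $\overline G_n$ converge by the law of large numbers, so $W_i=(1+o(1))\delta_iw(Z_i)$ uniformly in $i$. Lemma 8.1 then gives $F_n(y|0)\to\mathbb P(Y\le y\mid Y\le v_j)$. Hence $Q_{p,n}(0)\to3/2-1/(4j)$, and the estimator is inconsistent.

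Requiring $b_G=b_F$ does not restore the rate. Define a law of $C$ on $\{v_1,v_2,\dots\}$ inductively. Once the law of $\min(C,v_j)$ is fixed, choose $n_j>n_{j-1}$ so large that $h\le j^{-2}$ and that, under censoring by $\min(C,v_j)$, the error exceeds $1/(8j)$ with probability at least $1-2^{-j}$. Then choose
$$0<\mathbb P(C>v_j)<\min\{\mathbb P(C\ge v_j),\,2^{-j}/n_j\}.$$
The two censoring schemes give the same sample of size $n_j$ with probability at least $1-2^{-j}$. By the Borel–Cantelli lemma, the error at $n_j$ eventually exceeds $jh/8$.

**Example 5.2 (without B2).** Let $C=3$, so that all $W_i=1$. Let $Y$ be uniform and independent of $X$, and take $p=1/2$ and $b=5/2$. Let $\Im$ be the space of null sequences with the supremum distance, and
$$\Omega=\{x: x(j)=\pm2^{-j}\text{ for all }j\ge1\}.$$
This compact set even satisfies the covering bound with $\gamma=1$. Put
$$X(j)=\sigma_j\big(2^{-j}+2^{-U}\mathbf 1_{\{j=J\}}\big).$$
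Here the $\sigma_j$ are independent fair signs, independent of $(U,J)$, and $\mathbb P(U=k)=2^{-k}$ for $k\ge1$. Given $U=k$, the index $J$ is uniform on $\{k+1,\dots,k+2^kn_k^2\}$, where $n_k$ is the largest $n$ with $k(n)=k$.

For $x\in\Omega$, we have $d(x,X)\le2^{-k}$ exactly when the first $k$ signs of $x$ and $X$ agree and, in addition, either $U>k$, or $U=k$ and the $J$-th signs agree. Changes of sign preserve the law of $X$ and act transitively on $\Omega$. Thus A1 holds with $c_1=c_2=1$ and $\phi(2^{-k})=\frac32\,4^{-k}$.

By the Borel–Cantelli lemma, for large $n$ the indices $J_i$ with $i\le n$ and $U_i=k(n)$ are distinct. We can therefore choose $x\in\Omega$ with its first $k$ signs positive and, for each such $i$, with its $J_i$-th sign equal to that of $X_i$ exactly when $Y_i\le2$.

The ball $B(x,h)$ then contains precisely those observations whose first $k$ signs are positive and which have either $U_i>k$, or $U_i=k$ and $Y_i\le2$. By Lemma 8.1, $(0.94+o(1))\,n4^{-k}$ of them have $Y_i\le1.94$, and $(0.56+o(1))\,n4^{-k}$ do not. Since $2\le K\le3$ and $2\times0.94>3\times0.56$, eventually $Q_{p,n}(x)\le1.95$. But $Q_p(x)=2$.

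**Example 5.3 (without B3).** Let $C=3$, $p=1/2$ and $b=3/2$, and let $X$ be uniform on $\Omega=[0,1/2]$. Put $\psi(u)=\min\{1,(2u-1)^+\}$. On $[1,3]$, let $f(\cdot|0)$ be uniform and, for $x>0$, let $f(y|x)$ be proportional to
$$\exp(-x^{-3})+\psi(|y-2|/x).$$
The second term decreases in $x$ and has integral $2-3x/2$, so $F(y|x)$ is Lipschitz. By symmetry, $Q_p(x)=2$.

Take $x=2\sqrt h$. The probability that some $i\le n$ has $X_i\in B(x,h)$ and $|Y_i-2|\le\sqrt h/2$ is at most $n\exp(-(3\sqrt h)^{-3})$, which is summable. So eventually $F_n(\cdot|x)$ is constant within distance $\sqrt h/2-h$ of $2$. The error is then at least $\sqrt h/2-h$, which is not $O(h)$.

## 6. Proofs of the main results

From now on, bounds on random quantities hold almost surely for all large $n$. The implied constants are nonrandom and do not depend on $x$, $y$ or any index.

**Proof of Proposition 4.1.** Let $x\in\Omega$ and $-\infty<y\le\infty$. The functions $\delta w(Z)K_x(X)H_y(Z)$ form a small family in the sense of the Appendix. By (2) and A1, their means are $\mathbb E[K_x(X)H_y(Y)]=O(m/n)$. Apply Lemma 8.3, with its factor $\rho_n>0$, and then Lemma 8.1:

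$$\begin{aligned}
\rho_n\sum_{i=1}^nW_iK_x(X_i)H_y(Z_i)&=\sum_{i=1}^n\delta_iw(Z_i)K_x(X_i)H_y(Z_i)+O\big(\sqrt{m\log n}\big)\\
&=n\,\mathbb E[K_x(X)H_y(Y)]+O\big(\sqrt{m\log n}\big).
\end{aligned}$$

Divide this relation by its case $y=\infty$, whose main term is at least $cm$ by A2. Since $\log n=o(m)$, we obtain

$$F_n(y|x)=\frac{\mathbb E[K_x(X)H_y(Y)]}{\mathbb EK_x(X)}+O\Big(\sqrt{\frac{\log n}{m}}\Big). \tag{3}$$

By compactness, for large $n$ every ball $B(x,h_K)$ with $x\in\Omega$ lies in one of the neighborhoods of A3(i). Hence, whenever $K_x(X)\ne0$, Fubini's theorem and A4 give

$$\mathbb E[H_y(Y)\mid X]=\int F(y-sh_H|X)\,dH(s)=F(y|x)+O\big(h_K^{\beta_1}+h_H^{\beta_2}\big).$$

Substituting this in (3) proves the proposition. ∎

**Proof of Theorem 4.1.** We have $F(a_V|X)=0$ a.s., and every ball centered in $\Omega$ has positive probability. So A3(i) gives $F(a_V|x)=0$ on $\Omega$, and then $p\le c\,(Q_p(x)-a_V)^{\beta_2}$. Together with B3, this yields $\eta_0>0$ such that $Q_p(x)\pm\eta_0\in[a_V,b]$ for all $x\in\Omega$.

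Let $\Delta_n$ be the supremum in Proposition 4.1; it tends to $0$. For $\Delta_n/\tau<\eta\le\eta_0$, A3(ii) gives

$$F_n(Q_p(x)-\eta\,|x)\le p-\tau\eta+\Delta_n<p<p+\tau\eta-\Delta_n\le F_n(Q_p(x)+\eta\,|x).$$

Since $F_n(\cdot|x)$ is nondecreasing, $\sup_{x\in\Omega}|Q_{p,n}(x)-Q_p(x)|\le\Delta_n/\tau$ for large $n$. ∎

## 7. Conclusion

With B1–B3 made explicit, the rate stated by CG follows from one concentration bound and one exact recursion. The weights need only be accurate in total over the observations in a ball, and ordering them by rank gives this accuracy up to the largest observation. None of B1–B3 can simply be removed, although we do not claim that they are the weakest possible conditions.

## 8. Appendix

Consider a uniformly bounded family of nonnegative functions of one observation, possibly depending on $n$. Call it *small* if there are $n^{O(1)}$ pairs $(l,u)$ of uniformly bounded nonnegative measurable functions, with $\mathbf E(u-l)=O(1/n)$, such that each member $g$ satisfies $l\le g\le u$ for one of the pairs. Every family we use is small by the following three observations.

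1. *A single bounded function is small, and so is the family of products of members of two small families.* For products, use the pairs $(ll',uu')$.

2. *A family of $[0,1]$-valued functions $g_t$, monotone in $t$, is small.* Group the values of $t$ into at most $n+1$ intervals according to $\lfloor n\mathbf Eg_t\rfloor$, and take the infimum and supremum of $g_t$ over each interval. Their means differ by at most $1/n$, by monotone convergence.

3. *Under A2, A5 and B2, the family $\{K_x(X):x\in\Omega\}$ is small.* Cover $\Omega$ by $n^{O(1)}$ balls of radius $r=n^{-1-\beta-\gamma}$. For $x$ in the ball with center $x'$, we have $|K_x(X)-K_{x'}(X)|\le cr/h_K\le c/n$. In case (b) this may fail, but only on $\{|d(x',X)-h_K|\le r\}$. That set has probability $O(1/n)$, and on it we use the bounds $0$ and $\sup K$.

**Lemma 8.1.** *Uniformly over $g$ in a small family, $S=\sum_{i=1}^n g(\xi_i)$ and $\mu=n\mathbf Eg$ satisfy, almost surely,*
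$$\sqrt S=\sqrt\mu+O\big(\sqrt{\log n}\big),\qquad\text{and hence}\qquad S=\mu+O\big(\sqrt{\mu\log n}+\log n\big).$$

**Proof.** Rescale so that all functions take values in $[0,1]$. For a single function, $\operatorname{Var}S\le\mu$, and Bernstein's inequality (Boucheron et al., 2013, Chapter 2) gives
$$\mathbf P(|S-\mu|\ge t)\le2\exp\Big(-\frac{t^2}{2\mu+2t/3}\Big),\qquad t>0.$$
If $|\sqrt S-\sqrt\mu|\ge\lambda$, then $|S-\mu|\ge\max(\lambda\sqrt\mu,\lambda^2)$. This event therefore has probability at most $2e^{-3\lambda^2/8}$.

Take $\lambda^2$ to be a large multiple of $\log n$. The union bound and the Borel–Cantelli lemma give the claim for all the $n^{O(1)}$ functions $l$ and $u$. It passes to every $g$ between $l$ and $u$, because $\sqrt{n\mathbf Eu}-\sqrt{n\mathbf El}\le\sqrt{n\mathbf E(u-l)}=O(1)$. ∎

Since $F$ is continuous, almost surely no uncensored $Z_i$ equals another $Z_j$ or any $T_j$. List the uncensored values in decreasing order as $t_1>\dots>t_N$. Let $W_{(k)}$ and $X_{(k)}$ be the weight and covariate attached to $t_k$, and put $R_k=R(t_k)$.

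**Lemma 8.2.** *In the model of Section 2, almost surely for large $n$, all the $W_{(k)}$ are positive and*
$$W_{(k-1)}R_{k-1}=W_{(k)}(R_k-1),\qquad 2\le k\le N. \tag{4}$$

**Proof.** We first exclude empty risk sets. Say that $i$ *covers* $j$ if $T_i<T_j\le Z_i$. Put $q(t)=\mathbb P(Z\ge t)/\theta$ and $\alpha=L(a_V)>0$. Then $T_j$ has law $q\,dL$. Given $T_j=t>a_V$, the other indices cover $j$ independently, each with probability at least $\alpha q(t)$.

The expected number of $j\ge1$ with $T_j>a_V$ that are covered by no earlier index is thus at most
$$\int_{(a_V,\infty)}\ \sum_{j\ge1}(1-\alpha q)^{j-1}q\,dL\le\frac1\alpha .$$
So there are finitely many such $j$, and each is almost surely covered by a later index. For large $n$, then, every $j\le n$ with $T_j>a_V$ is covered within the sample. It follows that $R>0$ on $[a_V,\max_{i\le n}Z_i]$, since the first $T_j$ after a zero of $R$ would be uncovered.

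The factor of $L_n$ at $t$ equals $R(t-)/R(t)$. For $t\notin\{t_1,\dots,t_N\}$, the factor of $\overline G_n$ equals $R(t+)/R(t)$. Hence all factors of $L_n(t_k)\overline G_n(t_k)$ are positive, and telescoping gives
$$\frac{W_{(k)}}{W_{(k-1)}}=\prod_{t_k<t<t_{k-1}}\frac{R(t+)}{R(t-)}=\frac{R(t_{k-1}-)}{R(t_k+)}=\frac{R_{k-1}}{R_k-1}.\qquad∎$$

**Lemma 8.3.** *Under A1, A2, A5, B1 and B2, there are random numbers $\rho_n>0$ such that*
$$\sup_{x\in\Omega}\ \sum_{i=1}^nK_x(X_i)\,\big|\rho_nW_i-\delta_iw(Z_i)\big|=O\big(\sqrt{m\log n}\big)\quad a.s.$$

**Proof.** Censored observations contribute nothing. Put
$$w_k=w(t_k),\qquad s_k=w_1+\dots+w_k,\qquad \varepsilon_k=\sqrt{\frac{\log n}{k}}.$$
By B1, $\theta k\le s_k\le ck$.

Apply Lemma 8.1 to the small families $\mathbf 1_{\{T\le t\}}\mathbf 1_{\{Z\ge t\}}$ and $\delta w(Z)\mathbf 1_{\{Z\ge t\}}$, and take $t=t_k$. By (1) and (2), both $\sqrt{w_kR_k}$ and $\sqrt{s_k}$ equal $\sqrt{n(1-F(t_k))}+O(\sqrt{\log n})$. Let $k_0=\lceil D\log n\rceil$, with $D\ge1$ a sufficiently large constant. Eventually $k_0\le N$, because $\mathbf P(\delta=1)>0$, and

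$$\frac{s_k}{w_kR_k}=1+O(\varepsilon_k),\qquad k_0\le k\le N. \tag{5}$$

Define $u_k=\rho_nW_{(k)}R_k/s_k$, choosing $\rho_n$ so that $u_N=1$. For $k_0<k\le N$, (4) and (5) give

$$\frac{u_{k-1}}{u_k}=\frac{(R_k-1)s_k}{R_ks_{k-1}}=1+\frac{w_k}{s_{k-1}}\Big(1-\frac{s_k}{w_kR_k}\Big)=1+O\Big(\frac{\varepsilon_k}{k}\Big).$$

For $k\ge k_0$ we have $\sum_{j>k}\varepsilon_j/j\le2\varepsilon_k\le2$, so multiplying these ratios yields $u_k=1+O(\varepsilon_k)$. Using (5) again,

$$\rho_nW_{(k)}=\frac{u_ks_k}{R_k}=w_k+O(\varepsilon_k),\qquad k_0\le k\le N. \tag{6}$$

For the ranks up to $k_0$, write (4) as $W_{(k)}=W_{(k)}R_k-W_{(k-1)}R_{k-1}$, and note that $W_{(1)}\le W_{(1)}R_1$. Summing gives

$$\sum_{k\le k_0}\big(\rho_nW_{(k)}+w_k\big)\le(u_{k_0}+1)\,s_{k_0}=O(\log n). \tag{7}$$

Finally, $\sum_iK_x(X_i)=O(m)$ by A1, A5 and Lemma 8.1. Splitting the ranks at $m$, we get

$$\sum_{k\le N}K_x(X_{(k)})\,\varepsilon_k\le c\sum_{k\le m}\sqrt{\frac{\log n}{k}}+\sqrt{\frac{\log n}{m}}\sum_{i=1}^nK_x(X_i)=O\big(\sqrt{m\log n}\big).$$

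Together with (6), (7) and $\log n=o(m)$, this proves the lemma. ∎

## References

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Chemerik, H. and Guessoum, Z. (2025). Conditional quantile estimation under LTRC model with functional regressors. *Pakistan Journal of Statistics and Operation Research*, 21(4):631–652.

Efron, B. (1967). The two sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 4:831–853.

Ferraty, F., Laksaci, A., Tadj, A., and Vieu, P. (2010). Rate of uniform consistency for nonparametric estimates with functional variables. *Journal of Statistical Planning and Inference*, 140:335–352.

Ferraty, F., Laksaci, A., and Vieu, P. (2006). Estimating some characteristics of the conditional distribution in nonparametric functional models. *Statistical Inference for Stochastic Processes*, 9:47–76.

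He, S. and Yang, G. (1998). Estimation of the truncation probability in the random truncation model. *The Annals of Statistics*, 26(3):1011–1027.

Helal, N. and Ould Saïd, E. (2016). Kernel conditional quantile estimator under left truncation for functional regressors. *Opuscula Mathematica*, 36(1):25–48.

Horrigue, W. and Ould Saïd, E. (2011). Strong uniform consistency of a nonparametric estimator of a conditional quantile for censored dependent data and functional regressors. *Random Operators and Stochastic Equations*, 19:131–156.

Lemdani, M., Ould Saïd, E., and Poulin, N. (2009). Asymptotic properties of a conditional quantile estimator with randomly truncated data. *Journal of Multivariate Analysis*, 100(3):546–559.

Okamoto, M. (1958). Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 10:29–35.

Ould Saïd, E., Yahia, D., and Necir, A. (2009). A strong uniform convergence rate of a kernel conditional quantile estimator under random left-truncation and dependent data. *Electronic Journal of Statistics*, 3:426–445. arXiv:0810.1156.

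Satten, G. A. and Datta, S. (2001). The Kaplan–Meier estimator as an inverse-probability-of-censoring weighted average. *The American Statistician*, 55:207–210.

Shen, P.-S. (2003). The product-limit estimate as an inverse-probability-weighted average. *Communications in Statistics. Theory and Methods*, 32:1119–1133.

Strzalkowska-Kominiak, E. and Stute, W. (2010). On the probability of holes in truncated samples. *Journal of Statistical Planning and Inference*, 140:1519–1528.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Zhou, Y. and Yip, P. (1999). A strong representation of the product-limit estimator for left truncated and right censored data. *Journal of Multivariate Analysis*, 69(2):261–280.
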